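# A randomized almost-linear-time approximation scheme for the planar close-enough TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Close-Enough Traveling Salesman Problem (CETSP), a shortest tour through a depot must meet every disk of a given family in the plane. Araya, Angulo and Castro recently compared the continuous relaxations of three conic formulations of this problem. We observe that all three can have value zero while the optimum is positive, and we give a formulation with a guarantee on every instance. For $n$ disks with arbitrary radii and overlaps, and any $0<\varepsilon\le 1/2$, a randomized real-RAM algorithm builds and solves a linear program in time $2^{O(\varepsilon^{-5})}n^{1+o(1)}$. With probability at least $1/2$, its value is at most $1+\varepsilon$ times the optimum, and a tour no longer than this value is recovered. A deterministic version takes time $2^{O(\varepsilon^{-5})}n^{3+o(1)}$. The best published guarantee we know for arbitrary disks is a constant factor, and Mitchell's scheme for disjoint disks takes time $n^{O(1/\varepsilon)}$. Our proof uses Jones' traveling salesman theorem to specify, with $o(\log n)$ bits for fixed $\varepsilon$, which disks each cell of a quadtree must visit.

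**Keywords:** Traveling Salesman Problem, Disk Neighborhoods, Approximation Schemes, Extended Formulations

## 1 Introduction

The Euclidean Traveling Salesman Problem (TSP) is NP-hard, but it can be approximated to any accuracy in polynomial time [2, 3]. In the plane, a $(1+\varepsilon)$-approximation can even be found in randomized time $f(\varepsilon)\,n\log n$ [4, 5]. A scheme of this kind, in which the exponent of $n$ does not depend on $\varepsilon$, is called *efficient*.

This work concerns the Close-Enough TSP (CETSP), where each point is replaced by a disk that the tour must meet. It is a special case of the TSP with neighborhoods of Arkin and Hassin [6].

Araya et al. [1] study three mixed-integer second-order cone (MISOCP) formulations of the CETSP: arc-based (ABF), perspective-based (PBF), and sequence-based (SBF). They prove that the relaxation of PBF dominates that of ABF, and that the relaxation of SBF is incomparable with both. These results rank the relaxations but do not bound their distance from the optimum. The smallest average root gap in their experiments is about 51%.

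Published approximation schemes restrict the overlap of the neighborhoods. Dumitrescu and Mitchell [7] treat disjoint unit disks, and Bodlaender et al. [8] treat disjoint fat regions of similar size. Mitchell [9] allows disjoint fat regions of arbitrary sizes, in time $n^{O(1/\varepsilon)}$; see also Spirkl [10]. Chan and Jiang [11] treat fat, weakly disjoint regions in doubling metrics. For arbitrary disks, the closest result is the constant-factor approximation of Dumitrescu and Tóth [12]. More recently, Armaselu [13] considers a variant with free travel inside disjoint fat regions, in near-linear time when their sizes are comparable, and Duong [14] gives a quasi-linear heuristic for the CETSP.

In this paper, we first determine the value of the relaxation of PBF for reversal-invariant tour constraints, and show that even the best of the three relaxations has an infinite gap. We then present a *dissection-based formulation* (DBF), a linear program of almost-linear size whose value, with probability at least $1/2$, is within a factor $1+\varepsilon$ of the optimum. This gives our main result, Theorem 1: an efficient approximation scheme for arbitrary disks that runs in randomized almost-linear time on a real RAM. We know of no earlier efficient scheme even for disjoint disks of arbitrary radii. The scheme extends to instances without a depot.

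The main difficulty is to decide which side of a quadtree line visits a disk that crosses it. Jones' theorem [15] implies that an optimal tour is nearly straight at most locations and scales. There, a single line predicts where the tour passes each disk, and the disks for which the prediction fails can be visited by short detours.

Several ingredients come from earlier work. The random dissection and its portals are Arora's [2]. Detours along a cutting line follow Mitchell's region-spans [9]. The quadratic error estimate behind Proposition 5 is in the spirit of Dudley's approximation of convex sets [16]. The passage from a dynamic program to a linear program is due to Martin et al. [17].

Section 2 fixes notation, and Section 3 examines the MISOCP relaxations. Section 4 defines DBF, Section 5 states its guarantee, and Section 6 concludes. All proofs are in the appendices.

## 2 Problem description

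Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $D_i\subset\mathbb R^2$ be the closed disk with center $c_i$ and radius $r_i\ge0$. As in [1], $r_1=0$ and $c_1$ is the depot. A *tour* is a closed polygonal curve meeting every $D_i$, and $\mathrm{OPT}$ is the least Euclidean length of a tour. Setting $\Delta=\max_i(\|c_i-c_1\|-r_i)$, we have
$$2\Delta\le \mathrm{OPT}\le 2n\Delta. \tag{1}$$
The case $\Delta=0$ is trivial, so we assume $\Delta>0$.

Throughout, $0<\varepsilon\le1/2$, logarithms are binary, and $\Lambda=\log(n/\varepsilon)$. Running times refer to the real RAM with square roots and the floor function. Constants hidden in $O(\cdot)$ are absolute.

## 3 MISOCP formulations

Let $\mathcal X$ be a mixed-integer linear formulation of the directed Hamiltonian cycles on $N$, and let $\bar{\mathcal X}$ be the projection of its relaxation onto the arc variables. The perspective-based formulation of [1] is
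$$
\begin{aligned}
\min\ &\textstyle\sum_{i\ne j} d_{ij} && \text{(PBF)}\\
\text{s.t. }& x\in\mathcal X,\\
&\|p_i^{ij}-x_{ij}c_i\|\le x_{ij}r_i,\quad \|p_j^{ij}-x_{ij}c_j\|\le x_{ij}r_j, &&\forall i\neq j,\\
&\|p_i^{ij}-p_j^{ij}\|\le d_{ij}, &&\forall i\ne j,\\
&\textstyle\sum_{j\ne i}p_i^{ij}=\sum_{j\ne i}p_i^{ji}, &&\forall i\in N.
\end{aligned}
$$
Write $V^F$ for the value of the continuous relaxation of formulation $F$. As in [1, Section 3.1], no symmetry-breaking inequalities are included. Propositions 1 and 3 of [1] give
$$0\le V^{ABF}\le V^{PBF},\qquad V^{SBF}=2\max\{0,\|c_1-\bar c\|-\bar r\}, \tag{2}$$
where $\bar c$ and $\bar r$ are the averages of the non-depot centers and radii.

Let $m_{ij}=\operatorname{dist}(D_i,D_j)$. The next two results extend the device of averaging a tour with its reverse, which appears in an example of [1].

**Proposition 1.** *If $\bar{\mathcal X}$ is invariant under reversing all arcs, then $V^{PBF}=\min\{\sum_{i\ne j}m_{ij}x_{ij}:x\in\bar{\mathcal X}\}$.*

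**Proposition 2.** *There is an instance, formed by the depot and four unit disks with disjoint interiors, for which $\mathrm{OPT}>0$ and $V^{ABF}=V^{PBF}=V^{SBF}=0$ for every choice of $\mathcal X$.*

Thus, none of the three relaxations approximates the optimum within a finite factor.

## 4 Dissection-based formulation

### 4.1 Scaling and dissection

Let $k$ and $M$ be the least powers of two such that
$$k\ge C\varepsilon^{-1}\Lambda^{3/4}\log(\Lambda/\varepsilon),\qquad M\ge 8nk^4/\varepsilon, \tag{3}$$
where $C$ is a sufficiently large absolute constant.

A *guess* is a number $G=2^j\Delta$ with $1\le j\le\lceil\log 2n\rceil$. By (1), one guess is *correct*, meaning that $G/2<\mathrm{OPT}\le G$. Fix a guess, rescale so that $G=M$, and translate so that $c_1=(M/2,M/2)$.

We increase every non-depot radius to $\max\{r_i,2k^4\}$, and keep the notation $r_i,D_i$ for the enlarged disks. A tour of the enlarged disks becomes a tour of the original ones after detours of total length at most $4nk^4$. From now on, "disk" means a non-depot disk.

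The *scale* $a_i$ of disk $i$ is the largest power of two not exceeding $\min\{r_i/2,\,2M\}$. Thus
$$a_i\ge k^4,\qquad r_i\ge 2a_i,\qquad r_i<4a_i\ \text{ if } a_i\le M. \tag{4}$$
Its *deadline* is $e_i=a_i/k$ if $a_i\le M$, and $e_i=2M$ otherwise. The deadline will be the smallest size of a cell that can be made responsible for the disk.

Choose a *shift* $(\zeta_1,\zeta_2)$ uniformly from $\{1,\dots,M\}^2$. The *root* is the square $\prod_{j=1}^2[\frac12-\zeta_j,\ 2M+\frac12-\zeta_j)$, which contains $[0,M]^2$. Splitting it recursively into four half-open squares, down to side 1, produces the *cells*. We write $\ell(Q)$ for the side of a cell $Q$. Its *midlines* are the two full axis-parallel lines through its center.

**Arora's structure theorem** ([2], in the form of [5, Theorem 2.6]). *Fix $P\subseteq\{0,\dots,M\}^2$. With probability at least $1/2$, some closed polygonal curve through $P$, at most $1+\varepsilon$ times as long as a shortest one, crosses each side of each cell at most $\kappa=O(1/\varepsilon)$ times, and only at points of a prescribed set of $O(\varepsilon^{-1}\log M)$ equally spaced points of that side.*

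The *portals* of $Q$ are these points on its four sides, together with $c_1$ if $c_1\in Q$. A *pattern* of $Q$ is a multiset of at most $2\kappa+1$ pairs of portals. Patterns of the four children are *compatible* with a pattern of $Q$ if their pairs can be joined at common endpoints, using each pair once, into chains whose ends form the pairs of the pattern of $Q$.

Let $I(Q)$ be the set of disks $i$ that meet the closure of $Q$ and satisfy $e_i\le\ell(Q)$. We call $Q$ *active* if $I(Q)\neq\emptyset$. Active cells have side at least $k^3$, and their ancestors are active. Let $\mathcal T$ be the tree of all cells $F$ such that $F\subseteq Q$ and $\ell(F)\ge \ell(Q)/k^3$ for some active $Q$. Its internal nodes have four children, and its leaves are inactive.

### 4.2 Labels

A label specifies some detours, together with a rule that distributes the remaining disks among the children of a cell.

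A *block* is a half-open square of the standard, unshifted dyadic grid with side $b\in[k^4,M]$. There are $O(\Lambda)$ possible sides. A line is *admissible* for a block if it contains two points of $(b/k)\mathbb Z^2$ within distance $7b$ of the center of the block.

Let $Q$ be an active cell with side $\ell$ and center $o_Q$, and put
$$s=\ell/k,\qquad g=\ell/k^3.$$
If $e_i<\ell$, let $B(i,\ell)$ be the block of side $\max\{a_i,s\}$ that contains $c_i$. A block of side $b$ is *near* $Q$ if $s\le b<k\ell$ and it is within distance $4b$ both of $Q$ and of a midline of $Q$. There are $O(1+\ell/b)$ near blocks of side $b$, and hence $O(k)$ in total.

A *spur* of $Q$ consists of a cell $F\subset Q$ of side $g$, called its *anchor*, and a closed polygonal walk that starts at the center of $F$. The walk has at most six edges, and its vertices lie in $o_Q+(g/2)\mathbb Z^2$, within distance $\ell$ of $Q$. The *cost* of the spur is the length of the walk plus $2g$.

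A *label* of $Q$ consists of an admissible line for each near block and at most $C_0k\log k$ spurs. Here $C_0$ is the absolute constant arising in Appendix C.2. The cost of a label is the total cost of its spurs. An inactive cell has only an empty label, of cost zero.

A label acts on the disks in two ways.

- It *serves* disk $i$ if the walk of one of its spurs meets $D_i$.
- If $e_i<\ell$, it *sends* disk $i$ to a child of $Q$, as follows. When $B(i,\ell)$ is near $Q$, project $c_i$ orthogonally onto the line of that block, and let $h$ be the point of $D_i$ closest to the projection. Otherwise, let $h=c_i$. The midlines divide the plane into four half-open quadrants, and the disk is sent to the child in the quadrant of $h$.

### 4.3 The linear program

A proper ancestor of $Q$ is *relevant* to $Q$ if one of its midlines is within distance $k^3\ell(Q)$ of $Q$. A cell that is relevant to a child of $Q$ either equals $Q$ or is relevant to $Q$.

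A *state* $\sigma$ consists of a cell $Q\in\mathcal T$, a pattern of $Q$, and a label for each ancestor relevant to $Q$. The pattern must be nonempty if $Q$ is an anchor in one of these labels. The root has a single state $\sigma_0$, whose pattern is $\{(c_1,c_1)\}$.

A disk $i\in I(Q)$ is *pending* in $\sigma$ if no label of $\sigma$ serves it and every label of $\sigma$ sends it to the child that contains $Q$.

If $Q$ is internal, a *transition* from $\sigma$ chooses a label of $Q$ and compatible patterns for its children. Together with the labels inherited from $\sigma$, these must define four states. We also require:

> (P) Every disk $i$ pending in $\sigma$ is served by the new label, or has $e_i<\ell(Q)$ and is sent by it to a child $Q'$ with $i\in I(Q')$.

The cost of the transition is that of the new label, plus $4nk^4$ if $Q$ is the root. If $Q$ is a leaf, there is one transition from $\sigma$. It produces no states, and its cost is the sum of the distances between paired portals.

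Let $\mathrm{out}(\sigma)$ be the set of transitions from $\sigma$, and $\mathrm{in}(\sigma)$ the set of those producing $\sigma$. The formulation is
$$
\begin{aligned}
\min\ &\textstyle\sum_\tau \mathrm{cost}(\tau)\,y_\tau &&\text{(DBF)}\\
\text{s.t. }&\textstyle\sum_{\tau\in\mathrm{out}(\sigma_0)}y_\tau=1,\\
&\textstyle\sum_{\tau\in\mathrm{out}(\sigma)}y_\tau=\sum_{\tau\in\mathrm{in}(\sigma)}y_\tau, &&\forall\sigma\ne\sigma_0,\\
&y\ge0.
\end{aligned}
$$

**Proposition 3.** *For every guess and shift, DBF has size $n\exp(O(k\log^3k))$ and can be built and solved within that time. If it is feasible, a tour of the original disks whose length is at most its value can be recovered within the same time.*

To combine several guesses and shifts, we express all costs in the original units and replace the root equations by a single equation that sums over all roots. The resulting value is the minimum of the individual values. We denote it by $V^{DBF}$, with $V^{DBF}=\infty$ if the program is infeasible.

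## 5 Quality of the approximation

Proposition 3 gives $V^{DBF}\ge\mathrm{OPT}$. For the opposite estimate, fix the correct guess and an optimal tour $\Gamma$ of the original disks. Its length $L$ satisfies $M/2<L\le M$, and $\Gamma\subseteq[0,M]^2$.

For each disk $i$, fix a point $p_i\in\Gamma$ nearest to $c_i$, called its *witness*. Note that $p_i\in D_i$. For a set $K$ of disks, let $d(K)$ be the diameter of the set of their witnesses, with $d(\emptyset)=0$.

### 5.1 Two geometric estimates

Nothing in this subsection depends on the shift. The first estimate says that, on average, projection onto a line predicts the witness well.

**Proposition 4.** *Every block $B$ of side $b$ within distance $4b$ of $\Gamma$ has an admissible line $\lambda_B$ and a number $t_B$, with $1\le t_B=O(b)$, such that the following hold.*

*(a) If $c\in B$, $p$ is a point of $\Gamma$ nearest to $c$, and $\|c-p\|\le4b$, then $p$ is within distance $t_B$ of the projection of $c$ onto $\lambda_B$.*

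*(b) Summing over these blocks, of all sides, $\sum_Bt_B=O(\Lambda^{3/4}L)$.*

The trivial bound in (b) is $O(\Lambda L)$. The saving of $\Lambda^{1/4}$ is what allows $k\log^3k=o(\log n)$ for fixed $\varepsilon$.

The second estimate shows that one short detour can visit many disks. Call disk $i$ *deep* if $\|c_i-p_i\|<a_i$. For the other disks, put $\nu_i=(c_i-p_i)/\|c_i-p_i\|$. Two disks belong to the same *group* if all of the following hold:

- They have the same scale $a$, and their witnesses lie in the same dyadic square of side $a/16$.
- If $a\le M$, their centers lie in the same block of side $a$.
- Both are deep, or neither is deep and their vectors $\nu_i$ lie in the same one of 51 equal arcs of the unit circle.

By (4), each square of side $a/16$ and each block of side $a$ is associated with $O(1)$ groups of scale $a$. In particular, there are $O(L/a)$ groups of scale $a$.

**Proposition 5.** *For every $s>0$, a group of scale $a$ can be partitioned into clusters $K$ with weights $w_K\ge0$ such that $\sum_Kw_K\le1$ and:*

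*(a) $\operatorname{dist}(p_j,D_i)\le w_K\|p_i-p_j\|$ for all $i,j\in K$;*

*(b) $d(K)\le2s$ whenever $w_K>0$;*

*(c) any square of side $\ell$ contains witnesses of $O(1+\min\{a,\ell\}/s)$ clusters.*

### 5.2 Main result

A label of an active cell $Q$ is *correct* if it has two properties. First, each of its anchors contains a witness. Second, every disk $i$ with $p_i\in Q$ and $e_i\le\ell(Q)$ is served, or has $e_i<\ell(Q)$ and is sent to the child containing $p_i$.

**Proposition 6.** *For the correct guess, correct labels can be chosen for every shift and every active cell so that their expected total cost is $O(\Lambda^{3/4}L\,k^{-1}\log k)$.*

By (3), this cost is at most $\varepsilon L/10$ when $C$ is large. Together with Arora's theorem, this yields our main result.

**Theorem 1.** *Consider a planar CETSP instance with arbitrary radii and overlaps, and let $0<\varepsilon\le1/2$. A randomized real-RAM algorithm builds and solves a linear program DBF in time*
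$$T(n,\varepsilon)=n\exp\!\Big(O\big(\varepsilon^{-1}\Lambda^{3/4}\log^4(\Lambda/\varepsilon)\big)\Big)\ \le\ 2^{O(\varepsilon^{-5})}\,n^{1+o(1)},$$
*where the $o(1)$ term does not depend on $\varepsilon$. With probability at least $1/2$,*
$$\mathrm{OPT}\le V^{DBF}\le(1+\varepsilon)\,\mathrm{OPT},$$
*and the algorithm returns a tour of length at most $V^{DBF}$. A deterministic version always achieves these guarantees, in time $n^2\,T(n,\varepsilon)$.*

Under Gap-ETH, exponential dependence on $1/\varepsilon$ is unavoidable, even when all radii are zero [5].

### 5.3 Consequences

The first consequence closes the gap of Proposition 2 by means of a precomputed bound on the objective.

**Corollary 1.** *Let $V^{DBF}$ be computed by the deterministic version of Theorem 1. Adding the inequality $\sum_{i\ne j}d_{ij}\ge\max\{V^{SBF},\,V^{DBF}/(1+\varepsilon)\}$ to PBF gives an exact formulation whose relaxation has value at least*
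$$\max\{V^{ABF},\,V^{PBF},\,V^{SBF},\,\mathrm{OPT}/(1+\varepsilon)\}.$$

The second covers the setting of [12].

**Corollary 2.** *For $n$ arbitrary disks in the plane and no depot, a real-RAM algorithm with expected time $T(n,\varepsilon)$ finds a $(1+\varepsilon)$-approximate tour with probability at least $1/2$.*

## 6 Conclusions

The relaxations compared in [1] can all vanish on an instance with five locations. In contrast, for fixed $\varepsilon$, a randomly built linear program of size $n^{1+o(1)}$ approximates any planar CETSP instance within a factor $1+\varepsilon$ with probability at least $1/2$.

The result is theoretical. Its constants are very large, and we report no computational experiments. We do not know whether the running time can be reduced to $f(\varepsilon)\,n\log^{O(1)}n$. It would also be interesting to derive inequalities in the variables of PBF from Propositions 4 and 5.

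## Appendix A Proofs

**Proof of Proposition 1.** At any feasible point of the relaxation, the triangle inequality gives $d_{ij}\ge x_{ij}(\|c_i-c_j\|-r_i-r_j)$. As $d_{ij}\ge0$, we obtain $d_{ij}\ge m_{ij}x_{ij}$.

Conversely, let $x$ minimize $\sum m_{ij}x_{ij}$ over $\bar{\mathcal X}$. After averaging $x$ with its reverse, we may assume $x_{ij}=x_{ji}$. For each pair $\{i,j\}$, choose $u_{ij}\in D_i$ and $u_{ji}\in D_j$ at distance $m_{ij}$. Set $p_i^{ij}=p_i^{ji}=x_{ij}u_{ij}$ and $d_{ij}=m_{ij}x_{ij}$. The conic constraints hold, and the two sums in the last constraint of PBF agree term by term. □

**Proof of Proposition 2.** Place the depot at the origin, and take unit disks centered at $(1,0)$, $(1,2)$, $(-1,2)$ and $(-1,0)$. In this cyclic order, consecutive neighborhoods intersect. The average of this cycle and its reverse is a symmetric point of $\bar{\mathcal X}$, so the preceding construction gives $V^{PBF}=0$. Since $\bar c=(0,1)$ and $\bar r=1$, (2) gives $V^{ABF}=V^{SBF}=0$. Finally, $\mathrm{OPT}\ge2(\sqrt5-1)$ by (1). □

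**Proof of Proposition 3.**

*Size.* A disk of scale $2M$ belongs to $I(Q)$ only for the root. Any other disk $i$ belongs to $I(Q)$ for $O(1+(a_i/\ell)^2)=O(k^2)$ cells of each side $\ell\ge e_i$. Since $\log M=O(k^2)$, both $\sum_Q|I(Q)|$ and $|\mathcal T|$ are $nk^{O(1)}$. The sets $I(Q)$ and the tree are computed from the root downward.

A cell $Q$ of side $\ell$ has $O(\log k)$ ancestors of side at most $4k^3\ell$. The vertical midlines of its larger ancestors are distinct members of a family of lines with spacing $4k^3\ell$, so at most one is within distance $k^3\ell$ of $Q$. The same holds for horizontal midlines. Hence $O(\log k)$ ancestors are relevant.

There are $k^{O(1)}$ choices for each line and each spur, so a cell has $\exp(O(k\log^2k))$ labels. It has $\exp(O(k\log k))$ patterns, and compatibility can be tested by enumeration within the same bound. Each cell therefore has $\exp(O(k\log^3k))$ states and transitions. Condition (P) takes time $|I(Q)|k^{O(1)}$ per transition.

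*Solution.* Going upward in $\mathcal T$, define $\Phi(\sigma)$ as the minimum over $\tau\in\mathrm{out}(\sigma)$ of $\mathrm{cost}(\tau)$ plus the values of $\Phi$ at the states produced by $\tau$. An empty minimum is $\infty$. If $\Phi(\sigma_0)<\infty$, following minimizers from the root gives a $0/1$ solution of that value.

Conversely, let $y$ be feasible. By induction from the leaves, $\Phi$ is finite on the states with positive flow. For each $\tau\in\mathrm{out}(\sigma)$ with $y_\tau>0$,
$$\mathrm{cost}(\tau)\ge\Phi(\sigma)-\sum_{\sigma':\,\tau\in\mathrm{in}(\sigma')}\Phi(\sigma').$$
Multiplying by $y_\tau$ and summing shows that $y$ costs at least $\Phi(\sigma_0)$. So the $0/1$ solution is optimal.

*Recovery.* This solution selects one state and one transition for each cell of $\mathcal T$. By compatibility, the segments joining paired portals in the leaves form a closed walk through $c_1$. This walk meets the closure of every cell with a nonempty pattern.

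If $F$ is an anchor in the label of $Q$, then $F\in\mathcal T$, and $Q$ is relevant to $F$ because $k^3\ell(F)=\ell(Q)$. Thus $F$ has a nonempty pattern, and the spur can be attached to the walk with additional length at most $2g$.

Every disk is within distance $M/2$ of the depot, because $\Delta\le G/2$. Hence every disk is pending at the root. By (P), a pending disk is served or is pending in a child. Leaves have no pending disks, so every disk is eventually served. The term $4nk^4$ pays for the detours to the original disks. □

**Proof of Theorem 1.** Fix the correct guess. Let $P$ consist of the depot and the centers of the unit cells that contain witnesses. This set is contained in $\{0,\dots,M\}^2$ and does not depend on the shift. Visiting it in the order of $\Gamma$ takes length at most $L+2n$.

By Arora's theorem, Proposition 6 and Markov's inequality, with probability at least $1/2-1/10=2/5$ Arora's curve for $P$ exists and the correct labels cost at most $\varepsilon L$ in total. Fix such a shift.

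For $Q\in\mathcal T$, cut the curve at the depot and at its crossings with the boundary of $Q$. The ends of the pieces in $Q$ form a pattern. These patterns are compatible, and the leaf costs sum to at most the length of the curve. An anchor contains a witness, so it has a point of $P$ in its interior and its pattern is nonempty. The patterns and the correct labels thus define a state for every cell.

We claim that every disk $i$ pending in the state of $Q$ has $p_i\in Q$. Suppose not. Then $Q$ is not the root, so $a_i=ke_i\le k\ell(Q)$. By (4), the diameter of $D_i$ is less than $8k\ell(Q)\le k^3\ell(Q)$. Let $Q'$ be the smallest ancestor of $Q$ that contains $p_i$. The disk $D_i$ contains $p_i$ and meets the closure of $Q$, so it meets a midline of $Q'$. Hence $Q'$ is relevant to $Q$. The label of $Q'$ is correct, so it serves $i$ or sends it to a child not containing $Q$. This contradicts that $i$ is pending.

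The claim and the correctness of the label of $Q$ imply (P). Since $2n\le4nk^4\le\varepsilon L$, the program has value at most
$$(1+\varepsilon)(L+2n)+\varepsilon L+4nk^4\le(1+5\varepsilon)L.$$

We run the construction with $\varepsilon/5$, for all $O(\log n)$ guesses and two independent shifts. The success probability is at least $1-(3/5)^2>1/2$. Using all $M^2=n^2k^{O(1)}$ shifts gives the deterministic version. Proposition 3 and (3) give the expression for $T(n,\varepsilon)$.

It remains to bound the exponent in that expression. If $\Lambda\le\varepsilon^{-5}$, it is $O(\varepsilon^{-19/4}\log^4(1/\varepsilon))=O(\varepsilon^{-5})$. Otherwise $1/\varepsilon<\Lambda^{1/5}$, so $\Lambda=O(\log n)$ and the exponent is $O(\Lambda^{19/20}\log^4\Lambda)=o(\log n)$. □

**Proof of Corollary 1.** The right-hand side of the added inequality is at most $\mathrm{OPT}$, so no integer solution of PBF is removed. The bound follows from (2) and $V^{DBF}\ge\mathrm{OPT}$. □

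**Proof of Corollary 2.** Redefine $\Delta$ as the least radius of a disk meeting every $D_i$. If $\Delta=0$, a single point is optimal. Otherwise (1) still holds, and we try all guesses $G$. For each guess there are two cases.

*Some radius is at most $2G$.* Take the $O(\varepsilon^{-2})$ points of $\varepsilon G\,\mathbb Z^2$ within distance $\varepsilon G$ of one such disk. Apply Theorem 1 with each of them as the depot. For the correct guess, one choice raises the optimum by at most $2\varepsilon G$.

*All radii exceed $2G$.* We search over convex polygons, in the spirit of [18]. Consider those with vertices in $\varepsilon G\,\mathbb Z^2\cap[-G,2G]^2$ and diameter at most $2G$. Each is determined by its highest and lowest grid point in every column, so there are $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ of them. For each such polygon $R$, test whether the convex sets $D_i-R$ have a common point $z$. If so, every disk meets $z+R$ and is too large to lie inside it. The boundary of $z+R$ is then a tour.

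For the correct guess, translate an optimal tour into $[0,G]^2$, and let $R$ be the convex hull of the grid squares that meet it. This polygon is enumerated and passes the test. It lies within distance $\sqrt2\,\varepsilon G$ of the convex hull of the tour, so its perimeter is at most $\mathrm{OPT}+9\varepsilon G$.

Computing $\Delta$ and performing each test are LP-type problems of combinatorial dimension at most 3, by Helly's theorem. Such problems take an expected $O(n)$ primitive operations [19], each here of cost $\varepsilon^{-O(1)}$. We return the shortest tour found and rescale $\varepsilon$ by a constant. □

## Appendix B Geometric estimates

### B.1 Prediction of witnesses

For a dyadic square $R$, let $3R$ be the concentric square with three times its side. Let $\beta(R)$ be the least number such that $\Gamma\cap3R$ lies within distance $\beta(R)\ell(R)$ of some line.

**Jones' theorem** [15]. *For every planar curve $\Gamma$ of length $L$, the sum of $\beta(R)^2\ell(R)$ over all dyadic squares $R$ is $O(L)$.*

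**Proof of Proposition 4.** All sums below run over blocks $B$ within distance $4b$ of $\Gamma$, where $b$ is the side of $B$. For each side there are $O(L/b)$ such blocks, so $\sum_Bb=O(\Lambda L)$.

Let $o$ be the center of $B$, and let $U_B$ be the closed disk of radius $30b$ about $o$. Let $\delta=\delta_B$ be the least number such that $\Gamma\cap U_B$ lies within distance $\delta b$ of a line $\lambda$. Let $\pi$ denote projection onto $\lambda$. If $R$ is the dyadic square of side $32b$ containing $B$, then $U_B\subset3R$ and $\delta_B\le32\beta(R)$. Each $R$ arises from $O(1)$ blocks. Jones' theorem and Hölder's inequality therefore give
$$\sum_B\delta_B^2\,b=O(L),\qquad \sum_B\sqrt{\delta_B}\,b\le\Big(\sum_B\delta_B^2\,b\Big)^{1/4}\Big(\sum_Bb\Big)^{3/4}=O(\Lambda^{3/4}L). \tag{B1}$$
If $\delta\le1/4$, then $\operatorname{dist}(o,\lambda)\le 4b+b/\sqrt2+b/4\le5b$.

Call $B$ *regular* if $\delta\le1/4$ and $\pi(B)\subseteq\pi(\Gamma\cap U_B)$.

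*Regular blocks.* Let $c$ and $p$ be as in (a). Then $p\in U_B$, and $\rho:=\operatorname{dist}(c,\lambda)\le5b$. Some point of $\Gamma\cap U_B$ projects to $\pi(c)$, so $\|c-p\|\le\rho+\delta b$. The component of $c-p$ normal to $\lambda$ has length at least $\max\{0,\rho-\delta b\}$. Hence
$$\|\pi(p)-\pi(c)\|^2\le(\rho+\delta b)^2-\max\{0,\rho-\delta b\}^2\le20\,\delta b^2,$$
and $\|p-\pi(c)\|\le5\sqrt\delta\,b$.

Take the two points of $\lambda$ at distance $b$ from $\pi(o)$, and round them to $(b/k)\mathbb Z^2$. They define an admissible line $\lambda_B$. Replacing $\lambda$ by $\lambda_B$ moves the projection of any $c\in B$ by $O(b/k)$. Thus (a) holds with $t_B=5\sqrt\delta\,b+C_1b/k$, for an absolute constant $C_1\ge1$. By (B1) and $k\ge\Lambda^{1/4}$, these numbers sum to $O(\Lambda^{3/4}L)$.

*Irregular blocks.* Let $\lambda_B$ pass through two corners of $B$, and set $t_B=6b$. Then (a) holds. It suffices to show that the sides of the irregular blocks sum to $O(L)$.

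For blocks with $\delta>1/4$, this follows from (B1). There are $O(1)$ blocks of each side with $c_1\in U_B$, and these contribute $O(M)=O(L)$. We charge the remaining blocks to peaks of the coordinates of the tour.

Let $\gamma:[0,L]\to\Gamma$ be the arc-length parametrization, starting and ending at $c_1$. Let $B$ be a remaining block, and choose $c\in B$ with $\pi(c)\notin\pi(\Gamma\cap U_B)$. Choose $\theta_0$ with $\|\gamma(\theta_0)-o\|\le5b$. Let $J$ be the maximal interval containing $\theta_0$ with $\gamma(J)\subseteq U_B$. Since $c_1\notin U_B$, both ends of $J$ are mapped to the boundary of $U_B$.

The arc $\gamma(J)$ avoids the line through $c$ perpendicular to $\lambda$. We can therefore choose a unit vector $u$ along $\lambda$ with $u^\top(\gamma-c)<0$ on $J$.

Let $q$ be an end of this arc. The component of $q-o$ normal to $\lambda$ has length at most $6b$, so $|u^\top(q-o)|\ge29b$. Also $u^\top(q-o)<u^\top(c-o)\le b$. Hence $u^\top(q-o)\le-29b$, and
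$$u^\top(\gamma(\theta_0)-q)\ge24b.$$
The normal component of $\gamma(\theta_0)-q$ has length at most $b$. One of the four signed coordinate vectors $f$ satisfies $f^\top u\ge1/\sqrt2$, and then $f^\top(\gamma(\theta_0)-q)>b$. Thus the maximum of $\varphi=f^\top\gamma$ on $J$ exceeds its values at both ends by more than $b$. Let $\theta_B$ be the leftmost maximizer of $\varphi$ on $J$.

Now fix $f$. For $\alpha\in\mathbb R$, consider the components of $\{\varphi>\alpha\}$ that contain neither $0$ nor $L$, and let $Y(\alpha)$ be the set of their leftmost maximizers. These are breakpoints of the piecewise linear function $\varphi$. Let $H(\theta)$ be the measure of $\{\alpha:\theta\in Y(\alpha)\}$. Distinct components have distinct left ends, at which $\varphi=\alpha$, so
$$\sum_\theta H(\theta)=\int|Y(\alpha)|\,d\alpha\le\int|\varphi^{-1}(\alpha)|\,d\alpha=\int_0^L|\varphi'|\le L.$$

For a block $B$ associated with $f$, we have $\theta_B\in Y(\alpha)$ whenever $\varphi(\theta_B)-b<\alpha<\varphi(\theta_B)$. Hence $b\le H(\theta_B)$. Since $\gamma(\theta_B)\in U_B$, only $O(1)$ blocks of each side share the same $\theta_B$. The sides are powers of two, so the blocks with $\theta_B=\theta$ have total side $O(H(\theta))$. Summing over $\theta$ and the four choices of $f$ gives $O(L)$. □

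### B.2 Clusters

**Proof of Proposition 5.** In any group, $\|p_i-p_j\|\le a/8$. If the group is deep, then $\|c_i-p_j\|<2a\le r_i$ for all its members $i,j$. A single cluster of weight zero then suffices.

Otherwise, put $z_i=p_i+a\nu_i$. The disk of radius $a$ about $z_i$ lies in the disk of radius $\|c_i-p_i\|$ about $c_i$. It is therefore contained in $D_i$, and its interior avoids $\Gamma$. Thus
$$\|z_i-p_j\|\ge a\qquad\text{for all } i,j \text{ in the group}. \tag{B2}$$
Expanding squares gives
$$\|z_i-p_j\|^2+\|z_j-p_i\|^2=2a^2+2(z_i-z_j)^\top(p_i-p_j).$$
Together with (B2) and $\sqrt{a^2+2x}\le a+x/a$, this implies
$$(z_i-z_j)^\top(p_i-p_j)\ge0,\qquad \operatorname{dist}(p_j,D_i)\le\|z_i-p_j\|-a\le\frac{\|z_i-z_j\|\,\|p_i-p_j\|}{a}. \tag{B3}$$

Within the group, $\|\nu_i-\nu_j\|\le1/8$, and so $\|z_i-z_j\|\le a/4$. Let $\nu$ be one of the vectors $\nu_i$, and let $u$ be a unit vector perpendicular to it. We claim that
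$$|\nu^\top v|\le\|v\|/4\qquad\text{for } v=p_j-p_i \text{ and for } v=z_i-z_j. \tag{B4}$$
In the first case $a\nu_i-v=z_i-p_j$, and in the second $a\nu_i-v=z_j-p_i$. In both cases, (B2) gives $\nu_i^\top v\le\|v\|^2/(2a)\le\|v\|/8$, and hence $\nu^\top v\le\|v\|/4$. Exchanging $i$ and $j$ proves (B4).

By (B4), these vectors satisfy $\|v\|\le2|u^\top v|$. Moreover, two of them whose $u$-components have opposite signs have a negative inner product. The first part of (B3) therefore yields
$$u^\top p_i<u^\top p_j\ \Longrightarrow\ u^\top z_i\le u^\top z_j. \tag{B5}$$

Form the clusters according to the value of $\lfloor u^\top p_i/s\rfloor$, and set $w_K=\operatorname{diam}\{z_i:i\in K\}/a$. Part (a) follows from (B3), and part (b) from $\|v\|\le2|u^\top v|$. Part (c) holds because the witnesses of the group in a square of side $\ell$ have diameter $O(\min\{a,\ell\})$.

Finally, by (B5), the intervals spanned by the values $u^\top z_i$ in different clusters have disjoint interiors. They lie in an interval of length $a/4$, and $aw_K$ is at most twice the length of the interval of $K$. Hence $\sum_Kw_K\le1$. □

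## Appendix C Construction of correct labels

This appendix proves Proposition 6. Fix a cell side $\ell\ge k^3$, and put $s=\ell/k$ and $g=\ell/k^3$. Clusters are those of Proposition 5 for this value of $s$.

Let $\Xi$ be the random set of midlines of the cells of side $\ell$. Its members are axis-parallel lines with a half-integer coordinate, and each such line belongs to $\Xi$ with probability at most $2/\ell$.

### C.1 Disks split by a midline

Let $e_i<\ell$ and $B=B(i,\ell)$. Proposition 4 applies to $c_i$, because $\|c_i-p_i\|\le r_i<4a_i$. Let $h_i$ be the point of $D_i$ closest to the projection of $c_i$ onto $\lambda_B$. Projection onto a convex set does not increase distances, and $p_i\in D_i$, so $\|h_i-p_i\|\le t_B$.

For a set $K$ of such disks and a line $\xi$, let $K^\xi$ be the set of $i\in K$ for which the segment $[p_i,h_i]$ meets $\xi$.

**Lemma 1.** *Let $K$ be a nonempty set of disks, independent of the shift, with $e_i<\ell$ and a common block $B=B(i,\ell)$. Put $t=t_B$, and let $W$ be the set of points within distance $2t$ of the convex hull of their witnesses.*

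*(a) If $i\in K^\xi$, the chord $\xi\cap W$ has length at least $t$ and contains a point of $D_i$ within distance $t$ of $p_i$.*

*(b) $\mathbb E\sum_{\xi\in\Xi}\operatorname{len}(\xi\cap W)=O\big(t(d(K)+t)/\ell\big)$.*

*(c) If $d(K)\le2s$, then $\mathbb E\sum_{\xi\in\Xi}d(K^\xi)=O(t/k)$.*

*Proof.* The segment $[p_i,h_i]$ lies in $D_i$ and has length at most $t$, while $W$ contains the disk of radius $2t$ about $p_i$. This proves (a).

All witnesses of $K$ are within distance $t$ of $\lambda_B$, so $W$ lies in a rectangle with sides $d(K)+4t$ and $6t$. The lengths of parallel chords of a convex set form a unimodal function. Their sum over lines with unit spacing is thus at most the area plus the diameter. Since $t\ge1$, this sum is $O(t(d(K)+t))$, which proves (b).

For (c), part (a) gives $d(K^\xi)\le3\operatorname{len}(\xi\cap W)$. If $t\le s$, part (b) then gives the bound $O(ts/\ell)$. If $t>s$, only $O(t)$ half-integer lines meet $W$, and $d(K^\xi)\le2s$ for each of them. This again gives $O(ts/\ell)=O(t/k)$. □

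### C.2 The label of a cell

Let $Q$ be an active cell of side $\ell$. Give each near block $B$ the line $\lambda_B$, or any admissible line if $\lambda_B$ is undefined.

We first describe a *square spur*. Let $K$ be a cluster of scale $a\ge2s$, and let $K'\subseteq K$ be a nonempty set whose witnesses lie in $Q$. Choose $j\in K'$, and take as anchor the cell of side $g$ that contains $p_j$. Let $\eta$ be the least multiple of $g$ with $\eta\ge g+w_Kd(K')$. The walk goes from the center of the anchor to a corner of the concentric axis-parallel square of side $2\eta$, around that square, and back.

By Proposition 5(a), every disk of $K'$ meets this square. By Proposition 5(b), the side of the square is at most $6s$, while these disks have diameter at least $8s$. Hence they all meet its boundary. The spur serves $K'$ at cost $O(w_Kd(K')+g)$.

The disks with $e_i\le\ell$ fall into three classes, and we add spurs for each class.

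*Small disks: $a_i\le s$.* For a block $B$ of side $s$, let $K$ be the set of small disks centered in $B$. Then $d(K)\le10s$. For each midline $\xi$ of $Q$ such that some $j\in K^\xi$ has $p_j\in Q$, add one spur, anchored at the cell of side $g$ containing $p_j$. Its walk is the triangle formed by the center of the anchor and the ends of the chord $\xi\cap W$, rounded outward along $\xi$ to the lattice. By Lemma 1(a), it serves $K^\xi$ at cost $O(\operatorname{len}(\xi\cap W)+g)$.

*Medium disks: $a_i>s$ and $e_i<\ell$.* For each cluster $K$ and each midline $\xi$ of $Q$, add a square spur for $\{i\in K^\xi:p_i\in Q\}$ if this set is nonempty.

*Due disks: $e_i=\ell$.* For each cluster $K$, add a square spur for $\{i\in K:p_i\in Q\}$ if this set is nonempty.

All vertices are within distance $O(s)$ of $Q$, which is at most $\ell$ because $k$ is large. Every anchor contains a witness.

To check correctness, let $p_i\in Q$ and $e_i\le\ell$. Due disks are served, so suppose that $e_i<\ell$ and that $i$ is sent to a child not containing $p_i$. The segment from $p_i$ to the point $h$ of Section 4.2 lies in $D_i$ and meets a midline $\xi$. Since $r_i<4a_i$, the block $B(i,\ell)$ is near $Q$, and therefore $h=h_i$. So $i\in K^\xi$ for its set $K$, and $i$ is served.

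It remains to count the spurs. By the same argument, every spur for small or medium disks comes from a near block. Small disks thus need $O(k)$ spurs. There are $O(\log k)$ medium scales $a$, since $s<a<k\ell$. By Proposition 5(c), each needs
$$O(1+\ell/a)\cdot O(1+\min\{a,\ell\}/s)=O(k)$$
spurs. The due disks have a single scale $a\ge\ell$, so only $O(1)$ of their groups have witnesses in $Q$, and they need $O(k)$ spurs. The total is at most $C_0k\log k$ for an absolute constant $C_0$, so we have defined a correct label.

### C.3 Expected cost

We now sum over all cells and all sides $\ell$. A set $K$ with $d(K)\le10s$ has witnesses in at most four cells of side $\ell$. This applies to the sets of small disks and to all clusters of positive weight.

*The terms $O(g)$.* Only $O(L/\ell)$ cells of side $\ell$ contain witnesses, and each has $O(k\log k)$ spurs. There are $O(\Lambda+\log k)$ sides, so these terms sum to $O((\Lambda+\log k)Lk^{-2}\log k)$. We omit them below.

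*Small disks.* A block $B$ is used only for the side $\ell$ at which $s$ equals the side of $B$. By Lemma 1(b) and $t_B=O(s)$, its expected contribution is $O(t_Bs/\ell)=O(t_B/k)$.

*Medium disks.* By Lemma 1(c) and $\sum_Kw_K\le1$, a group with block $B$ contributes $O(t_B/k)$ in expectation for each side $\ell$. A block has $O(1)$ groups, and a group is medium for $O(\log k)$ sides. Hence $B$ contributes $O(t_Bk^{-1}\log k)$.

*Due disks.* A group is due for one side $\ell$, and contributes $O(s)$ by Proposition 5(b). For a scale $a\le M$, there are $O(L/a)$ groups and $s=a/k^2$. These scales contribute $O(\Lambda L/k^2)$ in total. The scale $2M$ has $O(1)$ groups and contributes $O(L/k)$.

By Proposition 4(b) and $k\ge\Lambda^{1/4}$, the expected total cost is
$$O\Big(\frac{\log k}{k}\sum_Bt_B+\frac{(\Lambda+\log k)L\log k}{k^2}+\frac Lk\Big)=O\Big(\frac{\Lambda^{3/4}L\log k}{k}\Big).$$
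This proves Proposition 6. □
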